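# How many robots does resilient source seeking need? Sharp orders for memoryless swarms in quasi-concave fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many robots a swarm needs to reach the source of a scalar field in dimension $m\in\{2,3\}$ when an adversary removes or corrupts a fixed fraction of it. The swarm translates rigidly, its velocity depends only on the current reports, and healthy robots measure exactly. The field has convex superlevel sets, and the cosine between its gradient and the direction of the source is at least $1/\kappa$. No relation between its curvature and the swarm radius is assumed.

Suppose that a fraction $\lambda$ of the robots may be lost and a fraction $\beta$ may lie, with $0<\lambda+(m+1)\beta<1$. Then $\Theta(\kappa^{m/2})$ robots are necessary and sufficient to get, from every initial position, within a distance of the source that is uniform over these fields. The lower bound covers every formation and every memoryless law. The upper bound is attained with high probability by robots drawn independently from any bounded density of compact support. The law uses only the ranking of the reports, and it brings a swarm of radius $D$ within $4\kappa D$ of the source. In the plane we settle every number of faults: tolerating $f-1$ of them takes $\Theta(f+\sqrt{f\kappa})$ robots.

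## I. Introduction

### A. Aim and objectives

A large swarm is attractive for locating the source of a pollutant or a radio signal because no individual is indispensable. Acuaviva, Bautista, Yao, Jimenez and Garcia de Marina [1] gave this idea a simple form. If robots at offsets $x_i$ from their centroid $p_c$ measure a field $\sigma$, then

$$L_\sigma\propto\sum_i\sigma(p_c+x_i)\,x_i$$

is an ascending direction for any non-degenerate formation, provided that its radius $D$ is small compared with the ratio of the gradient to the Hessian. In their simulation, a cloud of 250 robots reaches the source after losing 170 members.

In the small-$D$ regime, any $m+1$ affinely independent survivors suffice. That analysis therefore does not say what hundreds of robots are good for. It also does not cover a swarm that straddles a narrow ridge, where the weak slope towards the source is hidden by the steep slopes on either side.

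We ask how many robots are needed when one formation must work without any curvature bound, and how they should be placed. We consider rigid formations, memoryless laws, exact measurements by healthy robots, and fields with convex superlevel sets and condition number $\kappa\ge12$. Success is required from every initial position. Under these assumptions we prove three results.

1. To tolerate fixed positive fault fractions below the limit in item 2, the optimal number of robots has order $\kappa$ in the plane and $\kappa^{3/2}$ in space. A random cloud of any fixed shape with bounded density attains this order, so no engineered formation can gain more than a constant factor (Theorem 1).
2. With $\ell$ lost and $b$ lying robots, no swarm of $N\le\ell+(m+1)b$ robots succeeds (Theorem 1).
3. In the plane, the optimal number has order $f+\sqrt{f\kappa}$, where $f=\ell+b+1$, for all $\ell$ and $b$ (Theorem 2).

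The central notion is that of a *blind set*: a group of robots whose readings can fit both a source ahead and a source behind.

### B. Literature review

Most guarantees for cooperative source seeking come from a Taylor expansion. This holds for the symmetric formations of [2], the spherical Voronoi formations of [3], and the generic deployments of [1], [4]. Their error bounds involve the formation radius and derivative bounds on the field. The work [5] gives a lower bound on the gradient error of a circular scan of fixed radius. These results do not determine the number of robots needed by an arbitrary formation and law under adversarial faults.

In optimization, [6] treats convex preference relations with adaptive comparisons, which requires memory and a variable sampling radius. Closest to our law is [7], which recovers a gradient direction from one ranking by studying all directions consistent with it. It also exhibits a square-root saving from cross comparisons, for linear functions with a small even perturbation. We use the same consistency principle. Here the field may be far from linear across the swarm, an adversary selects the usable samples, and the lower bounds concern the closed loop.

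We borrow several other ideas. The count $(m+1)b$ is familiar from Byzantine vector agreement [8]. Turning a ranking into concave data is Afriat's construction [9]. Our equilibrium lemma is a version of the degree obstruction of [10], which was extended to discontinuous feedback in [11]. The function used in Proposition 1 defines geometric quantiles [12]. Counting caps is standard in convex approximation [13]. The rows in Theorem 2 use the difference pattern of nested sensor arrays [14]. Beyond textbook facts, the only result we use without proof is the bound on triangulations in [15].

### C. Organization

Section II states the problem. Section III constructs the direction followed by the swarm and estimates blind sets. Section IV analyzes the closed loop and proves the two theorems. Section V gives examples and extensions, and Section VI lists what remains open.

## II. Preliminaries and problem formulation

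Let $m\in\{2,3\}$. Robot $i\in\{1,\dots,N\}$ is at $p_i=p_c+x_i\in\mathbb R^m$. The *deployment* $x=(x_1,\dots,x_N)$ consists of distinct offsets with $\|x_i\|\le D$. All robots are single integrators and receive the same velocity, so $x$ is constant. The reference point $p_c$ need not be the centroid, but it is within $D$ of the centroid of any set of survivors.

We write $B_r$ for the closed ball of radius $r$ about the origin, and $\pi_u$ for the orthogonal projection onto $u^\perp$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** As in [1], a *signal* is a $C^2$ function $\sigma:\mathbb R^m\to(0,\infty)$ that has bounded derivatives up to order two, tends to zero at infinity, and has its maximum $p_\sigma$ as its only critical point. For $\kappa\ge1$, it is a *$\kappa$-signal* if its superlevel sets are convex and

$$\nabla\sigma(a)^T(p_\sigma-a)\ge\kappa^{-1}\|\nabla\sigma(a)\|\,\|p_\sigma-a\|\qquad\text{for all }a.\tag{1}$$

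Condition (1) holds if every superlevel set is convex and lies between two balls centered at $p_\sigma$ whose radii have ratio $\kappa$. Gaussians and smoothed power laws with elliptical level sets of axis ratio at most $\kappa$ are examples.

At time $t$, a computing unit receives reports $y(t)\in\mathbb R^{A(t)}$ from a set $A(t)$ of at least $N-\ell$ active robots. All but at most $b$ of them are *honest* and report $y_i=\sigma(p_i)$. The others report anything. The unit knows $x$ and $A(t)$, but not who lies. The faulty robots may change with time.

**Definition 2.** A *memoryless law* is any family of maps $F_A:\mathbb R^A\to B_1\subset\mathbb R^m$. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, almost everywhere,

$$\dot p_c(t)\in\bar F_{A(t)}(y(t)),\qquad \bar F_A(y):=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{F_A(y'):\|y'-y\|\le\delta\}.\tag{2}$$

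These are the usual Krasovskii solutions, and $\bar F_A=\{F_A\}$ at points of continuity. The normalized direction $L_\sigma/\|L_\sigma\|$ of [1] is a memoryless law.

**Problem 1 (resilient source seeking).** Given $\kappa,\ell,b$, find a deployment, a memoryless law and a number $\epsilon<\infty$ with the following property. For every $\kappa$-signal and every fault pattern, every trajectory satisfies $\|p_c(t)-p_\sigma\|\le\epsilon$ for all large $t$.

## III. The approaching direction

### A. Discrete robots

A *ranking* is a total order on a set of robots. We write $j\prec i$, and call $j$ a predecessor of $i$, if $j$ is ranked before $i$.

**Definition 3.** Let $u$ be a unit vector and $\alpha>0$. A ranking of a set $H$ is *$(u,\alpha)$-compatible* if each $i\in H$ has a unit *normal* $n_i$ such that

$$n_i^Tu\ge\alpha,\qquad n_i^T(x_j-x_i)\ge0\quad\text{for all }j\in H\text{ with }j\prec i.$$

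It is *strictly* compatible if the inequalities involving $j$ are strict.

Our law is the following. Set $\alpha_\kappa:=1/(2\kappa)$ and rank $A$ by decreasing reports, breaking ties by index. Let $U$ be the compact set of unit vectors $u$ for which the ranking becomes $(u,\alpha_\kappa)$-compatible after deleting at most $b$ robots. The swarm follows

$$R:=\frac{v}{\|v\|},\qquad v:=\text{the point of }\operatorname{conv}U\text{ closest to the origin}.\tag{3}$$

We put $R=0$ if $U$ is empty or $v=0$. By convexity, $R^Tu\ge\|v\|$ for all $u\in U$.

**Lemma 1.** Let $\sigma$ be a $\kappa$-signal and suppose that $d:=\|p_\sigma-p_c\|\ge4\kappa D$. Then $u_\sigma:=(p_\sigma-p_c)/d$ belongs to $U$, however ties are broken.

*Proof.* Delete the liars and take $n_i=\nabla\sigma(p_i)/\|\nabla\sigma(p_i)\|$. If $j\prec i$, then $\sigma(p_j)\ge\sigma(p_i)$, and convexity of the superlevel set gives $n_i^T(x_j-x_i)\ge0$. By (1),

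$$d\,n_i^Tu_\sigma\ge n_i^T(p_\sigma-p_i)-D\ge\frac{d-D}{\kappa}-D\ge\frac d{2\kappa}.\qquad\blacksquare$$

It remains to keep $v$ away from zero.

**Definition 4.** A deployment is *decisive* for $(\kappa,\ell,b)$ if the following holds. Whenever a ranking of at least $N-\ell-(m+1)b$ robots is $(u_k,\alpha_\kappa)$-compatible for $k=0,\dots,m$, every point of $\operatorname{conv}\{u_0,\dots,u_m\}$ has norm at least $\alpha_\kappa/8$.

**Definition 5.** A set of robots is *$\alpha$-blind along $u$* if one ranking of it is both strictly $(u,\alpha)$-compatible and strictly $(-u,\alpha)$-compatible. We write $\operatorname{bl}_\alpha(x)$ for the largest size of a set that is $\alpha$-blind along some direction.

Compatibility and blindness pass to subsets. We say that $x$ is in *general position* if any $m+1$ or fewer offsets are affinely independent.

**Lemma 2.** A deployment in general position is decisive if

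$$N-\ell-(m+1)b>24\operatorname{bl}_{\alpha_\kappa/11}(x).$$

*Proof.* Write $\alpha=\alpha_\kappa\le1/2$. Suppose that Definition 4 fails for a ranked set $H$ and directions $u_k$, with normals $n_i^k$.

Fix $i\in H$. Some convex combination of the $u_k$ has norm below $\alpha/8$, so $(n_i^0)^Tu_k<\alpha/8$ for some $k$. Also, $(n_i^0)^Te\le-1/2$ for some signed coordinate vector $e$. The vector $w=u_k+\frac\alpha2e$ satisfies

$$\|w\|\le\tfrac54,\qquad (n_i^k)^Tw\ge\tfrac\alpha2,\qquad (n_i^0)^Tw\le-\tfrac\alpha8.$$

There are $2m(m+1)\le24$ choices of $(k,e)$. Hence at least $|H|/24$ robots share one choice, and their ranking is $(\pm w/\|w\|,\alpha/10)$-compatible.

By general position, the differences $x_j-x_i$, $j\ne i$, that are orthogonal to a given normal are linearly independent. An arbitrarily small tilt of that normal makes all these products positive. The set is therefore $(\alpha/11)$-blind, which contradicts the hypothesis. $\blacksquare$

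The next result shows that a swarm with few robots is almost entirely blind, whatever its shape.

**Proposition 1.** For every deployment and every $0<\alpha\le1/3$,

$$N-\operatorname{bl}_\alpha(x)\le\begin{cases}\frac12N^2\alpha,&m=2,\\[2pt] 320\,N\,(N\alpha^{3/2})^{1/2},&m=3.\end{cases}$$

*Proof.* Choose $u$ uniformly on the unit sphere. We construct a random blind set and bound the expected number of omitted robots.

*The plane.* Call a pair of robots bad if its line makes an angle at most $\arcsin\alpha$ with the axis $\mathbb Ru$. This has probability $\frac2\pi\arcsin\alpha\le\alpha$. Delete one robot from each bad pair. Rank the rest by decreasing $w^Tx_i$, where $w$ is a unit vector orthogonal to $u$. The normals $\sqrt{1-\alpha^2}\,w\pm\alpha u$ show that this set is $\alpha$-blind.

*Space: the construction.* Put $\delta=3\alpha\le1$ and $a_i=\pi_ux_i$. The $a_i$ are almost surely distinct. Given $u$, choose $\omega$ uniformly in the unit disc of $u^\perp$, and define

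$$G(a)=\omega^Ta+\frac1N\sum_k\|a-a_k\|,\qquad g_i=\omega+\frac1N\sum_{k\ne i}\frac{a_i-a_k}{\|a_i-a_k\|}.$$

Then $g_i$ is a subgradient of the convex function $G$ at $a_i$, and $\|g_i\|\le2$. Thus

$$E_{ij}:=G(a_j)-G(a_i)-g_i^T(a_j-a_i)\ge0.$$

Say that $j\ne i$ *blocks* $i$ if both $E_{ij}$ and $|g_i^T(a_j-a_i)|$ are at most $\delta\|x_j-x_i\|$.

Rank the unblocked robots by increasing $G(a_i)$. For $j\prec i$ we have $-g_i^T(a_j-a_i)\ge E_{ij}\ge0$. Since $j$ does not block $i$, it follows that $-g_i^T(a_j-a_i)>\delta\|x_j-x_i\|$. The vectors $-g_i\pm\delta u$ therefore have positive product with $x_j-x_i$. They have norm at most $3$ and component $\pm\delta$ along $u$. Hence the unblocked robots form an $\alpha$-blind set.

*Space: the probability of being blocked.* Fix robot $i$, and label the others $1,\dots,N-1$ by increasing distance from it. Write

$$r_j=\|x_j-x_i\|,\qquad a_j-a_i=\eta_jr_je_j,\qquad \|e_j\|=1,\quad 0<\eta_j\le1.$$

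Let $T\le N-1$ be a power of two, and consider the robots with $T\le j<2T$. Put

$$q(e)=\frac1T\sum_{k\le T}\sin^2\angle(e,e_k).$$

Every summand of $G$ contributes a nonnegative amount to $E_{ij}$. For $k\le T$, the contribution is $(\|w\|+e_k^Tw)/N$, where $w=a_j-a_k$ has norm at most $2r_j$. Moreover,

$$\|w\|+e_k^Tw\ge\frac{\|w\|^2-(e_k^Tw)^2}{4r_j}=\frac{\eta_j^2r_j}{4}\sin^2\angle(e_j,e_k).$$

So $E_{ij}\ge T\eta_j^2r_jq(e_j)/(4N)$. Set

$$\xi=\delta^{3/4}(NT)^{1/4},\qquad\eta_*=2\sqrt{\delta N/T}\,/\,\xi.$$

If $j$ blocks $i$, then $|g_i^Te_j|\le\delta/\eta_j$ and one of the following holds:

- (a) $\eta_j\le\eta_*$;
- (b) $\eta_j>\eta_*$ and $q(e_j)\le\xi^2$.

Given $u$, the vector $g_i$ is uniform in a unit disc. Thus $\Pr(|g_i^Te|\le s\mid u)\le2s$ for any unit vector $e\in u^\perp$ determined by $u$.

For (a), note that $\eta_j=\sin\vartheta$, where $\vartheta$ has density $\sin\vartheta$ on $[0,\pi/2]$. Hence $\mathbb E[\eta_j^{-1}\mathbf 1_{\eta_j\le\eta_*}]\le2\eta_*$. The probability that some $j$ in the range blocks $i$ in this way is at most $4T\delta\eta_*=8\xi$.

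For (b), let $e^*$ be the first $e_j$ in the range with $q(e_j)\le\xi^2$, if there is one. It is determined by $u$. For any other such $e_j$, the triangle inequality for $|\sin\angle|$ and Minkowski's inequality give

$$|\sin\angle(e_j,e^*)|\le\sqrt{q(e_j)}+\sqrt{q(e^*)}\le2\xi.$$

So $e_j$ is within $3\xi$ of $e^*$ or $-e^*$. Since $\delta/\eta_*\le\xi$, any block of type (b) implies the single event $|g_i^Te^*|\le7\xi$. That event has probability at most $14\xi$.

Summing $22\xi$ over the powers of two $T$, robot $i$ is blocked with probability at most

$$\frac{22\,\delta^{3/4}N^{1/2}}{1-2^{-1/4}}\le320\,(N\alpha^{3/2})^{1/2}.\qquad\blacksquare$$

### B. Continuous distributions of robots

Following [1], we now describe the swarm by a density. We impose no symmetry on it.

**Definition 6.** For $\Lambda\ge1$, a *$\Lambda$-cloud* is a deployment whose offsets are independent, with densities supported in $B_D$ and bounded by $\Lambda/\operatorname{vol}(B_D)$.

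The densities may differ between robots. A cloud is almost surely in general position. We use the theorem of Sharir and Sheffer [15]: *a set of $n$ points in the plane, no three collinear, has at most $30^n$ triangulations.*

**Proposition 2.** Let $\alpha,\gamma\in(0,1]$. If $x$ is a $\Lambda$-cloud with $N\ge C\Lambda^m\gamma^{-m-1}\alpha^{-m/2}$, then

$$\Pr\big(\operatorname{bl}_\alpha(x)\ge\gamma N\big)\le e^{-\gamma N}.$$

*Proof.* Blindness is scale invariant, so take $D=1$. Set

$$n=\lceil\gamma N\rceil,\qquad\zeta=\frac{\gamma}{420e^3\Lambda},\qquad s=\frac{\alpha\zeta^2}2,$$

and choose $C$ so that $n\ge30s^{-m/2}$.

The unit sphere has an $(\alpha/2)$-net with at most $(5/\alpha)^3\le e^n$ points. If $\operatorname{bl}_\alpha(x)\ge\gamma N$, then some set $H$ of $n$ robots is $(\alpha/2)$-blind along some $u$ in the net. Fix $H$ and $u$, and write $a_i=\pi_ux_i$ and $h_i=u^Tx_i$.

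Each density is at most $2\Lambda$ times the uniform density on the cylinder $\{\|\pi_uz\|\le1,\ |u^Tz|\le1\}$. At the cost of a factor $(2\Lambda)^n$ in probability, we may assume that the robots of $H$ are uniform on this cylinder. Condition on the projections $a_i$, which are almost surely in general position. The heights $h_i$ remain independent and uniform on $[-1,1]$.

Consider a ranking that witnesses blindness, and number $H$ in that order. If $z\in\operatorname{conv}\{x_1,\dots,x_{i-1}\}$, both normals at $i$ have positive product with $z-x_i$. Using the one whose $u$-component opposes that of $z-x_i$, we obtain

$$\|\pi_u(z-x_i)\|>\tfrac\alpha2\,|u^T(z-x_i)|.\tag{4}$$

In particular, $a_i\notin P_{i-1}:=\operatorname{conv}\{a_1,\dots,a_{i-1}\}$.

*Step 1: most projections are close to the previous hull.* Let $B$ be the unit ball of $u^\perp$. If $\operatorname{dist}(a_i,P_{i-1})>s$, then $(P_i+B)\setminus(P_{i-1}+B)$ contains a cap of height $s$ of $a_i+B$. This cap has $(m-1)$-dimensional measure at least $s^{m/2}$. The caps are disjoint and lie in $2B$, whose measure is below $13$. Since $13s^{-m/2}+2\le n/2$, at least $n/2$ indices $i\ge3$ satisfy $\operatorname{dist}(a_i,P_{i-1})\le s$. Call them *close*.

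*Step 2: close robots have almost prescribed heights.* Let $i$ be close, and let $a'$ be the point of $P_{i-1}$ nearest to $a_i$. If $m=3$, then $a'=\theta a_j+(1-\theta)a_k$ lies on an edge $[a_j,a_k]$ of $P_{i-1}$ that is visible from $a_i$. If $m=2$, it is an endpoint $a_j$, and we take $k=j$ and $\theta=1$. By (4),

$$|h_i-\theta h_j-(1-\theta)h_k|<2s/\alpha=\zeta^2.\tag{5}$$

The weight $\theta$ is determined by $a_i,a_j,a_k$. The *pattern* of the ranking is the set of close robots together with their pairs $\{j,k\}$, recorded with the robots' original labels. It does not depend on the heights.

Fix a pattern, and reveal the heights in the order of one ranking that produces it. Each constraint (5) has conditional probability at most $\zeta^2$. All of them hold with probability at most $\zeta^n$.

*Step 3: there are only exponentially many patterns.* If $m=2$, no projection lies between $a_i$ and $a_j$, because later projections fall outside $P_i$. This leaves at most $3^n$ patterns.

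If $m=3$, joining each $a_i$ to the edges of $P_{i-1}$ visible from it produces a triangulation of the $n$ projections. It contains every triangle $a_ia_ja_k$ of the pattern. A pattern is thus specified by a triangulation and by the choice, at each vertex, of at most one incident triangle. If vertex $i$ lies in $t_i$ triangles, then $\sum_it_i\le6n$, so $\prod_i(1+t_i)\le7^n$. This leaves at most $210^n$ patterns.

A union bound over $u$, $H$ and the pattern, with $\binom Nn\le(e/\gamma)^n$, bounds the probability by

$$e^n\,(e/\gamma)^n\,(2\Lambda)^n\,210^n\,\zeta^n=e^{-n}.\qquad\blacksquare$$

## IV. Source seeking with single-integrator robots

### A. Decisive deployments reach the source

**Proposition 3.** For a decisive deployment, the law (3) solves Problem 1. More precisely,

$$\|p_c(t)-p_\sigma\|\le4\kappa D\qquad\text{for all }t\ge16\kappa\,\|p_c(0)-p_\sigma\|.\tag{6}$$

*Proof.* Suppose that $d=\|p_c-p_\sigma\|\ge4\kappa D$. Every report vector close enough to $y(t)$ induces the ranking of $y(t)$ with ties broken in some way. For each such ranking, $u_\sigma\in U$ by Lemma 1.

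By Carathéodory's theorem, $v$ is a convex combination of $m+1$ points of $U$. Each requires deleting at most $b$ active robots, so all are compatible with the ranking of a common set of at least $N-\ell-(m+1)b$ robots. Hence

$$R^Tu_\sigma\ge\|v\|\ge\frac1{16\kappa}.$$

This inequality passes to the closed convex hull in (2). Therefore $\dot d=-u_\sigma^T\dot p_c\le-1/(16\kappa)$ at almost every time when $d\ge4\kappa D$. $\blacksquare$

### B. An obstruction for all memoryless laws

An ambiguous ranking can force a wrong move at one instant, but the swarm might recover later. We show that ambiguity also forces an equilibrium far from the source. We first turn finite data into a signal.

**Lemma 3.** Let $y\in(0,\infty)^H$ and let $u$ be a unit vector. Suppose that each $i\in H$ has a unit vector $n_i$ with $n_i^Tu>1/\kappa$ and

$$n_i^T(x_j-x_i)>0\quad\text{whenever }j\in H\setminus\{i\}\text{ and }y_j\ge y_i.$$

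Then, for all large $r$, some $\kappa$-signal with source $ru$ satisfies $\sigma(x_i)=y_i$ for all $i\in H$.

*Proof.* Put $c_i=n_i^Tu$ and $d_i=\sqrt{1-c_i^2}=\|c_in_i-u\|$. Choose a symmetric orthogonal matrix $S_i$ with $d_iS_iu=c_in_i-u$. Then $Q_i=I+d_iS_i$ is positive definite and $Q_iu=c_in_i$. Since $\|Q_iw-w\|=d_i\|w\|$, we have

$$w^TQ_iw\ge c_i\|w\|\,\|Q_iw\|\qquad\text{for all }w.\tag{7}$$

Let $q_i(a)=(a-ru)^TQ_i(a-ru)$. As $r\to\infty$,

$$q_i(x_j)-q_i(x_i)=-2rc_i\,n_i^T(x_j-x_i)+O(1).$$

So, for large $r$, the convex $C^2$ function $\psi_i(a)=\max\{0,q_i(a)-q_i(x_i)+1\}^3$ equals $1$ at $x_i$ and vanishes at every other $x_j$ with $y_j\ge y_i$. Define

$$\Psi(a)=\|a-ru\|^2+\sum_{i\in H}t_i\psi_i(a),\qquad t_i\ge0.$$

Go through the distinct values of $y$ in decreasing order. For the robots with the current value, choose the $t_i$ so that $\Psi$ takes one common value at them, larger than all earlier ones. This is possible if that value is large enough, and later choices do not change it. Thus $y_i$ is a strictly decreasing function of $\Psi(x_i)$.

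Choose a smooth $\phi>0$ with $\phi'<0$, $\phi(\Psi(x_i))=y_i$, and $\phi(t)=e^{-t}$ for large $t$. Let $\sigma=\phi\circ\Psi$. The function $\Psi$ is convex, its only critical point is $ru$, and its derivatives grow polynomially. Hence $\sigma$ is a signal with convex superlevel sets. By (7), the gradient of each summand of $\Psi$ at $a$ lies in the convex cone

$$\{g:\ g^T(a-ru)\ge\kappa^{-1}\|g\|\,\|a-ru\|\}.$$

So does $\nabla\Psi(a)$, which gives (1). $\blacksquare$

**Lemma 4.** Let $F:\mathbb R^A\to B_1$ be any map, and let $Y:\mathbb R^m\to\mathbb R^A$ be locally Lipschitz. If every solution of $\dot p\in\bar F(Y(p))$ meets a fixed ball $B_r$, then $0\in\bar F(Y(p^*))$ for some $p^*$.

*Proof.* A partition of unity gives smooth maps $F_k$ with $F_k(y)\in\operatorname{conv}\{F(y'):\|y'-y\|\le1/k\}$. Let $\Phi_k^t$ be the flow of $V_k=F_k\circ Y$. Its speed is at most $1$.

We claim that for each $\rho$ there is $T(\rho)>0$ such that, for all large $k$, every orbit of $V_k$ starting in $B_\rho$ meets $B_{r+1}$ by time $T(\rho)$. Otherwise, the Arzelà–Ascoli theorem gives orbits, with $k\to\infty$, that converge locally uniformly to a Lipschitz curve $p$ with $\|p(t)\|\ge r+1$ for all $t\ge0$. Fix $\delta>0$ and a time $t$ at which $p$ is differentiable. Near that time and for large $k$, the velocities of these orbits lie in

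$$\overline{\operatorname{conv}}\{F(y'):\|y'-Y(p(t))\|\le\delta\}.$$

So do the difference quotients of $p$, and hence $\dot p(t)$. Thus $p$ is a solution that avoids $B_r$, which proves the claim.

Put $\rho=r+2+T(r+2)$. For large $k$, an orbit that has met $B_{r+1}$ stays in $B_\rho$ afterwards, since each excursion outside $B_{r+2}$ lasts at most $T(r+2)$. Consequently, if $\|p\|=\rho+1$, then $\Phi_k^t(p)\in B_\rho$ for all $t\ge T(\rho+1)$. Such a point is neither periodic nor stationary.

On this sphere, $(\Phi_k^t(p)-p)/t$ is therefore a nonvanishing homotopy from $V_k$, at $t=0$, to an inward-pointing field, at $t=T(\rho+1)$. Hence $V_k$ has degree $(-1)^m$ and has a zero in $B_{\rho+1}$. Any limit point $p^*$ of these zeros satisfies $0\in\bar F(Y(p^*))$. $\blacksquare$

**Proposition 4.** Let $\kappa\ge4$. Consider a ranked set $A$ of at least $N-\ell$ robots, and finitely many unit vectors $u_k$ whose convex hull contains $0$. Suppose that, for each $k$, the ranking is strictly $(u_k,4/\kappa)$-compatible on some $H_k\subseteq A$ with $|A\setminus H_k|\le b$. Then no memoryless law solves Problem 1 with this deployment.

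*Proof.* Let $n_i^k$ be the normals. There are numbers $z_i$ and $\mu_i>0$, for $i\in A$, such that

$$z_j<z_i+\mu_i(n_i^k)^T(x_j-x_i)\qquad\text{for all }k\text{ and all distinct }i,j\in H_k.\tag{8}$$

To find them, proceed in rank order. At robot $i$, first choose $z_i$ below the upper bounds imposed by its predecessors. Then choose $\mu_i$ so large that (8) holds for all $j\prec i$, which strict compatibility permits.

Suppose that a law $F$ solves Problem 1 with precision $\epsilon$. Fix $r>\max\{\epsilon,6\kappa D\}$. Let $\tau:\mathbb R^m\to[0,1]$ be Lipschitz, equal to $0$ on $B_r$ and to $1$ outside $B_{r+1}$. Define

$$Z_i(p)=(1-\tau(p))\,z_i-\tau(p)\,\|p+x_i\|^2,\qquad Y_i(p)=e^{Z_i(p)}.$$

Outside $B_{r+1}$, these are the true readings of the $\kappa$-signal $e^{-\|a\|^2}$. Every solution of $\dot p\in\bar F_A(Y(p))$ must therefore meet $B_{r+1}$. Lemma 4 gives $p^*$ with $0\in\bar F_A(Y(p^*))$. Since $Y$ is constant on $B_r$, we may assume that $\|p^*\|\ge r$.

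Let $w=-p^*/\|p^*\|$, and choose $k$ with $u_k^Tw\ge0$. Let $u$ be the normalization of $u_k+2w/\kappa$, a vector whose norm lies in $[1,3/2]$. Then $w^Tu$ and all $(n_i^k)^Tu$ are at least $4/(3\kappa)$. As $r>6\kappa D$, both $n_i^k$ and $-(p^*+x_i)$ lie in the open convex cone $\{g:g^Tu>\|g\|/\kappa\}$. So does

$$g_i=(1-\tau(p^*))\,\mu_in_i^k-2\tau(p^*)(p^*+x_i),\qquad i\in H_k.$$

By (8) and the strict concavity of $-\|\cdot\|^2$,

$$Z_j(p^*)<Z_i(p^*)+g_i^T(x_j-x_i)\qquad\text{for distinct }i,j\in H_k.$$

Lemma 3 therefore applies with $n_i=g_i/\|g_i\|$. It gives a $\kappa$-signal with $\|p_\sigma\|>\epsilon$ and $\sigma(x_i)=Y_i(p^*)$ on $H_k$. Let each robot $i\in A\setminus H_k$ report $Y_i(p^*)$ as well. Then $p_c(t)\equiv0$ is a trajectory, which is a contradiction. $\blacksquare$

**Corollary 1.** Let $\kappa\ge12$. No memoryless law solves Problem 1 with a deployment that satisfies either

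- (a) $\operatorname{bl}_{4/\kappa}(x)\ge N-\ell-b$, or
- (b) $N\le\ell+(m+1)b$.

*Proof.* For (a), let $H$ be a largest blind set, with axis $u$. Add $\min\{b,N-|H|\}$ robots to form $A$, and extend the ranking arbitrarily. Apply Proposition 4 with $u_0=u$, $u_1=-u$ and $H_0=H_1=H$.

For (b), if $b=0$, all robots may be lost and the velocity is then constant. Otherwise, let $A$ consist of $\min\{N,(m+1)b\}$ robots. Let $w_0,\dots,w_m$ be the unit vertices of a regular simplex centered at $0$, rotated so that each $w_k^T$ takes distinct values on the offsets.

Fill the ranking from the last place to the first. For $k=0,\dots,m$ in turn, repeatedly place the unranked robot with the smallest $w_k^Tx_i$, until $b$ robots have been placed or none remains. Call this group $G_k$. Each robot of $G_k$ has the strict normal $w_k$. For $j\ne k$ we have $w_j^T(-w_k)=1/m\ge4/\kappa$. Proposition 4 applies with $u_k=-w_k$ and $H_k=A\setminus G_k$. $\blacksquare$

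### C. The number of robots

**Theorem 1.** Let $m\in\{2,3\}$ and $\kappa\ge12$. In (i) and (ii), let $\ell=\lfloor\lambda N\rfloor$ and $b=\lfloor\beta N\rfloor$, where $\lambda,\beta\ge0$ satisfy

$$\mu:=\max\{\lambda,\beta\}>0,\qquad\gamma:=1-\lambda-(m+1)\beta>0.$$

**(i)** Let $x$ be a $\Lambda$-cloud with $N\ge C\Lambda^m\gamma^{-m-1}\kappa^{m/2}$. With probability at least $1-e^{-\gamma N/24}$, the law (3) satisfies (6) simultaneously for all $\kappa$-signals, fault patterns and initial positions.

**(ii)** If $N\le c\,\mu^{m-1}\kappa^{m/2}$, then no deployment and no memoryless law solve Problem 1, for any $\epsilon$.

**(iii)** For any $\ell$ and $b$, the same impossibility holds if $N\le\ell+(m+1)b$.

In particular, for fixed $\lambda$ and $\beta$, the least number of robots is $\Theta(\kappa^{m/2})$.

*Proof.* For (i), apply Proposition 2 with $1/(22\kappa)$ and $\gamma/24$ in place of $\alpha$ and $\gamma$. With the stated probability,

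$$24\operatorname{bl}_{\alpha_\kappa/11}(x)<\gamma N\le N-\ell-(m+1)b.$$

Lemma 2 and Proposition 3 give (6).

For (ii), suppose that Problem 1 is solved. By Corollary 1(a),

$$N-\operatorname{bl}_{4/\kappa}(x)\ge\ell+b+1>\mu N.$$

Proposition 1 now gives $N>\mu\kappa/2$ if $m=2$, and $N>\mu^2\kappa^{3/2}/(8\cdot320^2)$ if $m=3$.

Part (iii) is Corollary 1(b). $\blacksquare$

In the plane, we can also determine the cost of a small number of faults.

**Theorem 2.** Let $m=2$, $\kappa\ge12$ and $f=\ell+b+1$. The least number $N^*$ of robots for which Problem 1 is solvable satisfies

$$\max\big\{f,\sqrt{f\kappa/2}\big\}\le N^*\le C\big(f+\sqrt{f\kappa}\big).$$

The upper bound is attained by an explicit deployment with the law (3), and (6) holds for it.

*Proof.* Corollary 1(b) gives $N^*\ge f$. Corollary 1(a) and Proposition 1 give $f\le2(N^*)^2/\kappa$. For the upper bound we construct a decisive deployment.

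Let $K=\lceil4\kappa\rceil$ and $q=\lceil\sqrt{K/f}\rceil$. A *cluster* consists of two rows:

$$(j/K,\,0),\quad j=0,\dots,3fq-1,\qquad\text{and}\qquad(j'/K,\,1),\quad j'\in q\mathbb Z\cap[-4K,\,4K+3fq].$$

It has $O(f+\sqrt{f\kappa})$ robots. For each integer $t$ with $|t|\le4K$, it contains $3f$ disjoint pairs with difference $(-t/K,1)$: take $j\equiv t\pmod q$ and $j'=j-t$.

Put a small similar copy of the cluster at each vertex of an equilateral triangle, with its first axis pointing to the center. Make the copies so small that each robot sees the two other clusters within $5^\circ$ of the directions $\pm30^\circ$ from its own first axis.

Let $H$ omit at most $\ell+3b<3f$ robots, and let a ranking of $H$ be $(u_k,\alpha_\kappa)$-compatible for $k=0,1,2$. Every cluster retains a complete pair for every $t$. Consider the cluster whose first-ranked member comes last among the three, and use its coordinates. Each of its robots in $H$ has a predecessor in both other clusters. Every normal there is thus within $65^\circ$ of the first axis, so it is a positive multiple of $(1,\nu)$ with $|\nu|\le3$. For the normals associated with $u_k$, the slope $\nu$ lies in the interval

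$$I_k=\{\nu\in[-3,3]:(1,\nu)^Tu_k\ge\alpha_\kappa\}.$$

Fix one complete pair for each $t$. Call $t$ *positive* if the pair's robot in the upper row is ranked first, and *negative* otherwise. Using the normal at the later robot of the pair, every $I_k$ contains a point $\nu\ge t/K$ if $t$ is positive, and a point $\nu\le t/K$ if $t$ is negative.

Hence $-4K$ is positive and $4K$ is negative, so some positive $t$ is followed by a negative $t+1$. Every interval $I_k$ then meets $[t/K,(t+1)/K]$. The vector $w=(1,t/K)$ consequently satisfies $\|w\|\le4$ and

$$w^Tu_k\ge\alpha_\kappa-1/K\ge\alpha_\kappa/2\qquad(k=0,1,2).$$

Every convex combination of the $u_k$ therefore has norm at least $\alpha_\kappa/8$. The deployment is decisive, and Proposition 3 applies. $\blacksquare$

## V. Examples and extensions

*Regular formations can be wasteful.* By the planar part of the proof of Proposition 1, a whole deployment is $\alpha$-blind if some axis makes an angle greater than $\arcsin\alpha$ with every pair. The pairs of a regular $N$-gon span only $N$ equally spaced directions. By Corollary 1(a), a polygon needs $N\ge\kappa/4$ even without faults. An $n\times n$ square grid has no pair with slope in $(0,1/n)$, so it needs $N\ge\kappa^2/144$. Without faults, the deployment of Theorem 2 has only $O(\sqrt\kappa)$ robots.

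*Signals without convexity.* For small swarms, our law keeps the ascent guarantee of [1], now in the presence of liars. Take any signal, a compact set $\mathcal S$ not containing its source, and a decisive deployment. If the deployment is scaled down enough, the normalized gradient at $p_c$ belongs to $U$ for all $p_c\in\mathcal S$.

Otherwise there would be counterexamples with scales tending to zero, positions tending to some $p\in\mathcal S$, and one fixed ranked set of honest robots. In the limit, $\nabla\sigma(p)^T(x_j-x_i)\ge0$ whenever $j\prec i$. The normalized gradient at $p$ would then serve as every normal for all late terms, a contradiction. Hence $R^T\nabla\sigma\ge\|\nabla\sigma\|/(16\kappa)$ on $\mathcal S$.

*Morphing.* Let $W$ be an invertible matrix with condition number at most $\chi$. Replacing $n$ by $W^Tn$ and $u$ by $W^{-1}u$, and normalizing, shows that $\operatorname{bl}_\alpha(Wx)\le\operatorname{bl}_{\alpha/\chi}(x)$. With the probability in Theorem 1(i), a cloud sized for $\chi\kappa$ is therefore decisive under all such deformations at once. Uniform scaling costs nothing. If the robots also contract so that $D(t)\to0$, the proof of Proposition 3 gives $p_c(t)\to p_\sigma$.

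*Computation.* Evaluating (3) directly enumerates the possible sets of liars. There is a polynomial-time variant when $\lambda+(m+1)^2\beta<1$. By conic duality, robot $i$ has a valid normal exactly when $-u$ is at distance at least $\alpha$ from the cone generated by $\{x_j-x_i:j\prec i\}$. By Carathéodory's theorem, every incompatible ranking has an incompatible subset of at most $m+1$ robots.

For each $u$ in an $(\alpha_\kappa/32)$-net, discard such subsets one at a time, using $\alpha=\alpha_\kappa/2$. Accept $u$ if at most $b$ subsets are discarded, and apply (3) to the accepted directions. The net point nearest to $u_\sigma$ is accepted, since every subset discarded for it contains a liar. The previous proofs, with $2\kappa$ and $(m+1)b$ in Definition 4, give $R^Tu_\sigma\ge\alpha_\kappa/16-\alpha_\kappa/32>0$. The number of robots is still $O(\kappa^{m/2})$.

## VI. Conclusions and future work

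For rigid memoryless swarms in fields with convex superlevel sets, surviving a fixed fraction of faults costs $\Theta(\kappa)$ robots in the plane and $\Theta(\kappa^{3/2})$ in space. Random clouds attain these orders without symmetry or curvature bounds. The constants in our proofs are large, and we have not optimized them.

Three questions remain open. First, we have not determined the optimal number of robots in space when the faults are a vanishing fraction of the swarm. Second, the equilibrium in Proposition 4 may be unstable. Our lower bounds therefore do not address convergence from almost every initial position, nor laws with memory or dithering. Third, the positive results require the honest readings to be ranked correctly, and the additional cost of measurement noise is not determined here.
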